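# A nearly tight lower bound for deterministic derivative-free methods on finite minimax problems with a fixed number of quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations a deterministic derivative-free method needs on a finite minimax problem in $\mathbb R^n$ when each evaluation reveals the values of all $N$ functions. Let $L$ be the Lipschitz constant of their gradients, $\Gamma$ the initial optimality gap, and $T=L\Gamma/\varepsilon^2$. The goal is a point whose Goldstein subdifferential of radius $\varepsilon/L$ comes within $\varepsilon$ of $0$. A standard method finds one in $O(nT)$ evaluations. For every $\gamma\in(0,1)$, we prove that $\Omega(nT^{1-\gamma})$ evaluations are necessary when $T$ is large and $n\ge T^{1400}$. This holds even if the functions are quadratic and their number is a constant $N=O(\log(2/\gamma))$. In the same regime, deterministic gradient methods need $\Omega(T^{1-\gamma})$ calls. Thus, for this stopping test and a large constant $N$, no deterministic method attains the dimension-free $\varepsilon^{-7/4}$ rate known for smooth functions with Lipschitz Hessians.

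**Keywords** Derivative-free optimization · Minimax problems · Goldstein subdifferential · Oracle complexity

## 1 Introduction

This paper concerns the cost of the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max\{f_1(x),\dots,f_N(x)\},\tag{1}$$

in derivative-free optimization. Each $\nabla f_i$ is $L$-Lipschitz, the starting point satisfies $f(x^0)-\inf f\le\Gamma$, and one evaluation returns all $N$ values $f_i(x)$. For a tolerance $\varepsilon>0$, we write $T=L\Gamma/\varepsilon^2$.

In 2013, Hare and Nutini [10] exploited this smooth substructure to build an approximate subdifferential from order $n$ evaluations. Their robust stopping conditions certify that a Goldstein subdifferential of radius $O(\varepsilon)$ comes within $O(\varepsilon)$ of $0$. They asked for a theory of how these conditions perform. Their approach also raises a broader question: once its pieces are visible, is a finite max function as cheap to treat as a smooth one?

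If only the gradients are Lipschitz, then the answer is yes. For trust-region criticality measures, Garmanjani, Júdice and Vicente [9] proved a bound of $O(n^2\varepsilon^{-2})$ evaluations, and Davar and Grapiglia [6] reduced it to $O(n\varepsilon^{-2})$. The same order holds for the test used here (Proposition 2.3). In 2026, Xia and Yuan [17] and Peng, Tang and Jia [15] showed that, in high dimension, $\Omega(nT)$ evaluations are already needed for $N=1$.

Smooth problems become cheaper when the Hessian is also Lipschitz. Deterministic methods then need only $O(\varepsilon^{-7/4})$ gradients [3, 12], and this is optimal [18]. A single quadratic that is bounded below is convex, so it needs only $O(T^{1/2})$ gradients [11], and hence $O(nT^{1/2})$ values. One might expect similar savings in (1) when $N$ is fixed. Indeed, quadratic programs with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved to any accuracy in polynomial time [2].

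We show that almost all of these savings disappear. In high dimension, a deterministic method needs

$$\Omega\big(nT^{1-\gamma}\big)\ \text{evaluations},\qquad \gamma=2^{-\Omega(N)},$$

to meet the Goldstein test of radius $\varepsilon/L$ on a maximum of $N$ quadratics (Theorem 2.4). The exponent of $1/\varepsilon$ therefore tends to $2$ at least exponentially fast in $N$, and no bound on derivatives of order three or higher can prevent this. The constants are large: our exponent exceeds $7/4$ for $N\ge1.4\times10^7$. The theorem does not cover randomized methods or looser stopping tests (Remark 2.5).

The closest work that we know is [19], which gives an $\Omega(\varepsilon^{-2})$ barrier for constrained problems under higher-order smoothness. Here the problem consists of a fixed number of quadratics, all computation between evaluations is free, and the bound carries the factor $n$. Unlike in [15, 17], the Hessians are constant. To our knowledge, no earlier lower bound for (1) with fixed $N$ exceeds the smooth rate.

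The proof draws on several known ideas:

- Resisting oracles go back to [13]; see also [4]. Charging order $n$ values for each hidden direction appears in [15].
- Hidden descent paths in fixed dimension are used in [16] and, on several scales, in [14].
- Quadratic penalties that simulate a circuit and its derivatives are used in [8]; see also [1].

The main new step is to carry out such a simulation with a bounded number of quadratics while wasting almost none of the optimality gap.

Section 2 gives the model, the upper bound and the main theorem. Section 3 constructs a smooth function of a few variables whose stationary points lie at the end of a long sequence of wells. Section 4 converts it into a maximum of quadratics. Section 5 hides the wells from a given algorithm and completes the proof.

## 2 Stopping conditions and evaluation bounds

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *quadratic* is a polynomial of degree at most two. The active set at $z$ is $A(z)=\{i:f_i(z)=f(z)\}$, and the Goldstein subdifferential of radius $\Delta$ is

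$$\partial^G_\Delta f(x)=\operatorname{conv}\{\nabla f_i(z):|z-x|\le\Delta,\ i\in A(z)\}.$$

For $\Delta=0$ this is the Clarke subdifferential $\partial f(x)$.

**Definition 2.1** A point $x$ is **$\varepsilon$-stationary** if $\operatorname{dist}(0,\partial^G_{\varepsilon/L}f(x))\le\varepsilon$.

*Remark 2.2* In the notation of [10], both the regular and the robust stopping conditions yield an $\varepsilon$-stationary point with $\varepsilon=[1+\mu^0(\bar K+L)]\varepsilon_{tol}$ [10, Theorem 2.9 and Proposition 3.11]. A point is also $\varepsilon$-stationary if the Moreau envelope of $f$ with parameter $1/(2L)$ has gradient norm at most $\varepsilon$ there.

A **deterministic algorithm** knows $n,N,L,\Gamma,\varepsilon$ and $x^0$. Its evaluation points and its output are arbitrary functions of the exact values already returned. The output need not have been evaluated.

### 2.1 Algorithm—PL

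For comparison with the lower bound, we record a finite-difference form of the prox-linear method. Its analysis is standard; see [7].

**Conceptual Algorithm: [Prox-Linear Algorithm]**

0. INITIALIZE: Set $x=x^0$.
1. GENERATE APPROXIMATE GRADIENTS: Compute forward-difference gradients $g_i$ of the $f_i$ at $x$, with step $\varepsilon/(2L\sqrt n)$. Then $|g_i-\nabla f_i(x)|\le\varepsilon/4$.
2. GENERATE STEP: Let $\bar s$ minimize $m(s)+L|s|^2$, where $m(s)=\max_i\{f_i(x)+\langle g_i,s\rangle\}$.
3. UPDATE AND LOOP: If $m(\bar s)+L|\bar s|^2\ge f(x)-\varepsilon^2/(16L)$, then STOP. Otherwise, replace $x$ by $x+\bar s$ and return to Step 1.

**Proposition 2.3** *The PL algorithm stops at an $\varepsilon$-stationary point after at most $(n+1)(32T+1)$ evaluations.*

*Proof* For all $s$,

$$|f(x+s)-m(s)|\le\frac{\varepsilon}{4}|s|+\frac L2|s|^2\le\frac{\varepsilon^2}{32L}+L|s|^2.$$

Hence each nonterminal iteration lowers $f$ by more than $\varepsilon^2/(32L)$. At termination, $f(x+s)+2L|s|^2\ge f(x)-3\varepsilon^2/(32L)$ for all $s$. The left side is $3L$-strongly convex, so its minimizer $s^*$ satisfies $|s^*|\le\varepsilon/(4L)$. Finally, $-4Ls^*\in\partial f(x+s^*)$. □

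### 2.2 Lower bound

**Theorem 2.4** *Let $K\ge1$ be an integer, $N\ge30000K$ and $\gamma=(220/221)^K$. There are constants $c_K,T_K>0$ with the following property. Suppose $T\ge T_K$ and $n\ge T^{1400}$. For every deterministic algorithm that makes at most $c_K\,nT^{1-\gamma}$ evaluations, there are quadratics $f_1,\dots,f_N$ on $\mathbb R^n$ with*

$$\|\nabla^2f_i\|\le L,\qquad f(x^0)-\inf f\le\Gamma,$$

*on which the output of the algorithm is not $\varepsilon$-stationary.*

*Remark 2.5* Some polynomial condition on $n$ is necessary, since $(n+1)(n+2)/2$ evaluations determine all the quadratics. The radius $\varepsilon/L$ is also used in the proof. We make no claim for tests that count every $f_i$ within order $\varepsilon$ of the maximum as active, such as the fixed-radius measure in [6].

## 3 A smooth function with nested wells

Fix integers $\kappa\ge220$ and $K\ge1$, and set $k=3\kappa+20$ and $\theta=1+1/\kappa$. Theorem 2.4 uses $\kappa=220$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ now hide constants that depend only on $\kappa$ and $K$. The real parameter $P$ is always taken sufficiently large in terms of $\kappa$ and $K$.

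**Table 1** Notation used in the construction

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\ell$ | Level, $1\le\ell\le K$ | $\nu,\pi$ | Nodes |
| $p_\ell$ | Number of wells in a run | $a_\nu$ | Address (centre) of a well |
| $e_\ell$ | Decrease per well | $\beta_\nu$ | Narrow bump at $a_\nu$ |
| $\tau_\ell$ | Clock | $g_\nu$ | Wide bump at $a_\nu$ |
| $z_\ell^0,z_\ell^1$ | Registers | $c_\pi$ | Weight of the run below $\pi$ |

### 3.1 Construction

Let $\eta\in(0,1/6)$ and $C_*\ge2$ be absolute constants, to be fixed below. Define

$$p_\ell=\lceil P^{\theta^{\ell-1}}\rceil,\qquad e_1=P^\kappa,\qquad e_{\ell+1}=C_*p_\ell e_\ell .$$

Summing a geometric series gives

$$e_\ell\asymp p_\ell^\kappa,\qquad p_1\cdots p_\ell\asymp p_\ell e_\ell/e_1\asymp P^{\kappa(\theta^\ell-1)}.\tag{2}$$

The variable $y\in[-1,1]^{K(2k+1)}$ has $2k+1$ coordinates at each level, listed from level $K$ down to level $1$. One coordinate of level $\ell$ is mapped by an increasing affine map onto a **clock** $\tau_\ell\in[1,p_\ell]$. The others form two **registers** $z_\ell^0,z_\ell^1\in[-1,1]^k$. Register superscripts are read modulo $2$.

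The wells are indexed by a tree. A **node** of level $\ell$ is a string $(i_K,\dots,i_\ell)$ with $1\le i_\ell\le p_\ell$ and $1\le i_m<p_m$ for $m>\ell$. The root is the empty string and has level $K+1$. We write $\pi i$ for the string $\pi$ followed by $i$. A node with children is a **parent**. Every parent $\pi$ other than the root has a next sibling $\pi^+$, obtained by adding $1$ to its last entry. The last node in depth-first order is $\nu^*=(p_K)$.

Divide $[-1,1]^k$ into $p_\ell^k$ equal cubes, called **cells**. Each node $\nu=\pi i$ of level $\ell\le K$ has an **address** $a_\nu$, which is the centre of one cell. The addresses are arbitrary until Sect. 5. Let $\zeta(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$ and $\zeta(t)=0$ otherwise. With $z=z_\ell^i$, set

$$\beta_\nu=\prod_{j=1}^k\zeta\big(p_\ell(z-a_\nu)_j\big)^2,\qquad g_\nu=\Big(1-\frac{|z-a_\nu|^2}{8k}\Big)^2 .$$

These functions take values in $[0,1]$ and satisfy

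$$-\langle\nabla_z\beta_\nu,z-a_\nu\rangle\ge2\beta_\nu(1-\beta_\nu),\qquad -\langle\nabla_zg_\nu,z-a_\nu\rangle\ge\frac{|z-a_\nu|^2}{4k}.\tag{3}$$

For the first inequality, put $t_j=p_\ell(z-a_\nu)_j$. Where $\beta_\nu>0$, the left side equals $\beta_\nu\sum_j4t_j^2/(1-t_j^2)^2\ge-2\beta_\nu\log\beta_\nu$. The second inequality follows from $|z-a_\nu|^2\le4k$.

Fix smooth functions $S,\omega,\psi:\mathbb R\to[0,1]$ such that

- $S$ vanishes outside $(-\frac58,\frac58)$, and $S(t)+S(t-1)=1$ on $[0,1]$;
- $\omega$ vanishes outside $(-\frac34,\frac34)$ and equals $1$ on $[-\frac58,\frac58]$;
- $\psi$ vanishes outside $(\frac14,\frac34)$ and equals $1$ on $[\frac38,\frac58]$.

Set

$$\chi_i(\tau)=\omega(\tau-i)^2\big(2\tau S(\tau-i)+\eta\big)=2\tau S(\tau-i)+\eta\,\omega(\tau-i)^2.$$

The root has weight $c_{\rm root}=1$, and a parent $\pi i$ of level $\ell$ has weight $c_{\pi i}=c_\pi\,\psi(\tau_\ell-i)^2\beta_{\pi i}$.

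Each parent $\pi$ whose children have level $\ell$ contributes the **terms of level $\ell$** listed in Table 2. The last column of the table is used in Sect. 5.

**Table 2** Terms contributed by $\pi$, with $\tau=\tau_\ell$ and $p=p_\ell$

| Name | Term | Range | Owner |
|---|---|---|---|
| Well | $c_\pi\,\chi_i(\tau)\,\beta_{\pi i}$ | $1\le i\le p$ | $\pi i$ |
| Start | $\eta c_\pi\,\omega(\tau-1)^2\,g_{\pi1}$ | | $\pi$ |
| Backward | $\eta c_\pi\,\psi(\tau-i)^2\,\beta_{\pi(i+1)}\,g_{\pi i}$ | $1\le i<p$ | $\pi(i+1)$ |
| Forward | $\eta c_\pi\,\psi(\tau-i)^2\,\beta_{\pi i}\,g_{\pi(i+1)}$ | $1\le i<p$, only if $\ell=1$ | $\pi i$ |
| Exit | $\eta c_\pi\,\omega(\tau-p)^2\,\beta_{\pi p}\,g_{\pi^+}$ | only if $\ell<K$ | $\pi p$ |

Let $H_\ell$ be the sum of all terms of level $\ell$, and define

$$F(y)=\sum_{\ell=1}^Ke_\ell\big(\tau_\ell-H_\ell(y)\big).$$

Informally, a clock is pushed forward when the registers sit in the current wells, and backward otherwise. Above level $1$, the next well is indicated only after a complete run of the level below.

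The clocks above level $\ell$ allow at most one parent of level $\ell+1$ to have nonzero weight. Hence $0\le H_\ell\le3p_\ell$, and $|\partial H_m/\partial\tau_\ell|\le Cp_m$ for $m<\ell$, with $C$ absolute. Also, $\sum_{m<\ell}p_me_m\le2e_\ell/C_*$. Therefore, for a parent $\pi$ of level $\ell+1$ with $c_\pi>0$,

$$\frac1{e_\ell}\frac{\partial F}{\partial\tau_\ell}=1-c_\pi\sum_i\big(2\tau S(\tau-i)\big)'\Big|_{\tau=\tau_\ell}\beta_{\pi i}+\text{error},\tag{4}$$

where the error is at most an absolute multiple of $\eta+1/C_*$. We fix $\eta$ and $C_*$ so that its absolute value is at most $1/10$.

### 3.2 Stationary points

The next lemma places every approximately stationary point of $F$ in the last well.

**Lemma 3.1** *Suppose that, for every $\ell$ and every coordinate $y_r$ of level $\ell$,*

$$\frac{\partial F}{\partial y_r}(y)\,(t-y_r)\ge-e_\ell p_\ell^{-4}|t-y_r|\quad\text{for all }t\in[-1,1].\tag{5}$$

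*Then $\beta_{\nu^*}(y)>1/2$. In particular, $|z_K^{p_K}-a_{\nu^*}|_\infty<0.6/p_K$.*

*Proof* We prove the following claim by induction on $\ell$. If a parent $\pi$ of level $\ell+1$ has $c_\pi\ge1-(K-\ell)/(10K)$, then $\tau_\ell=p_\ell$ and $\beta_{\pi p_\ell}>1/2$. The lemma is the case of the root. Write $\tau=\tau_\ell$ and $p=p_\ell$.

*The registers.* A term containing $\beta_{\pi i}$ or $g_{\pi i}$ vanishes unless $|\tau-i|<3/4$. Suppose $|\tau-i|<3/4$ and put $z=z_\ell^i$. With the clocks fixed, each term that depends on $z$ does so through a single factor, which is $\beta_{\pi i}$ or $g_{\pi i}$. Indeed, the higher clocks exclude the other parents, and $\tau$ excludes the other indices of the same parity.

By (3), each such term makes a nonnegative contribution to $\langle\nabla_zF,z-a_{\pi i}\rangle$. By (5), the total is at most $2ke_\ell p^{-4}$. This has two consequences.

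(a) If $|\tau-i|\le5/8$, then $\chi_i(\tau)\ge\eta$, so the well term gives $\min\{\beta_{\pi i},1-\beta_{\pi i}\}\lesssim p^{-4}$.

(b) Suppose a term of level $\ell$ or $\ell-1$ has the form $w\,g_{\pi i}$ with $w\ge\eta/4$ at $y$. Since $e_\ell/e_{\ell-1}\lesssim p$, we get $|z-a_{\pi i}|^2\lesssim p^{-3}$. Hence $\beta_{\pi i}=1-O(1/p)>1/2$.

Call $i$ *live* if $|\tau-i|\le5/8$, and *on* if $\beta_{\pi i}>1/2$. There are one or two live indices.

*Either all live indices are on, or none is.* Suppose $i$ and $i+1$ are live, so that $\psi(\tau-i)=1$. If $i+1$ is on, then (b) applied to the backward term shows that $i$ is on.

Conversely, suppose $i$ is on. If $\ell=1$, then (b) applied to the forward term shows that $i+1$ is on. If $\ell>1$, then (a) gives

$$c_{\pi i}=c_\pi\beta_{\pi i}\ge1-\frac{K-\ell+1}{10K}.$$

By induction, $\tau_{\ell-1}=p_{\ell-1}$ and $\beta_{\pi ip_{\ell-1}}>1/2$. Now (b) applies to the exit term contributed by $\pi i$, so again $i+1$ is on.

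*The clock.* Only live indices contribute to the sum in (4). Their coefficients $(2\tau S(\tau-i))'$ are $O(p)$ and add up to $2$.

If no live index is on, then (a) and (4) give $\partial F/\partial\tau\ge0.8e_\ell$, so (5) forces $\tau=1$. But then (b) applied to the start term shows that the live index $1$ is on, a contradiction.

Thus all live indices are on. As $c_\pi\ge0.9$, (a) and (4) give $\partial F/\partial\tau\le-0.6e_\ell$. Hence $\tau=p$, and the live index $p$ is on. □

## 4 Reduction to a maximum of quadratics

We first write $F$ as a quadratic function of a long feature vector. We then enforce the features by a quartic penalty that contains only a bounded number of products of quadratics. Finally, we remove the products.

### 4.1 Features

To each coordinate $y_r$ of level $\ell$ we attach a vector $B_r(y_r)$. With $p=p_\ell$, it is $1/10$ times the following list:

- for the clock, the functions $\sqrt{\chi_i(\tau_\ell)/p}$, $\psi(\tau_\ell-i)$ and $\omega(\tau_\ell-i)$, for $1\le i\le p$;
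- for a register coordinate, the *bumps* $\zeta(p(y_r-a))$, where $a$ runs over the $p$ cell centres on that axis, and the *monomials* $1,y_r,y_r^2$.

Only boundedly many entries are nonzero near any point. The function $(2\tau S(\tau-i)+\eta)/p$ is at least $\eta/p$ and has bounded first and second derivatives in $\tau$. It follows that

$$|B_r|\le1/4,\qquad|B_r'|\lesssim p^2,\qquad|B_r''|\lesssim p^4.$$

Jackson's theorem [5] states that a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\lambda/R)$ of a polynomial of degree at most $R$. Set $R_\ell=p_\ell^{13}$. Applying the theorem to each entry of $B_r'$ and integrating, we obtain a polynomial vector $\tilde B_r$ of degree less than $R_\ell$ with

$$|\tilde B_r-B_r|\le p_\ell^{-8},\qquad|\tilde B_r'-B_r'|\le p_\ell^{-8},\qquad|\tilde B_r|\le1/2.\tag{6}$$

Let $\Phi_r=B_1(y_1)\otimes\cdots\otimes B_r(y_r)$, and let $r(\ell)$ be the last coordinate of level $\ell$. We call the indices of $\Phi_{r(\ell)}$ the **columns of level $\ell$**. Thus such a column selects one entry of $B_r$ for each coordinate of level at least $\ell$.

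The square root of a term of level $\ell$ is $\sqrt{p_\ell}$ times a combination of boundedly many entries of $\Phi_{r(\ell)}$, with bounded coefficients. Here the monomials represent $\sqrt{g_\nu}$, and the entry $1$ is used for registers absent from the term. So there is a constant $C_1\ge1$ such that, with $E_\ell=C_1p_\ell e_\ell$, the $j$-th term of level $\ell$ satisfies

$$e_\ell\cdot(\text{term})=E_\ell\langle w_j,\Phi_{r(\ell)}\rangle^2,\qquad|w_j|\le1/4 .$$

The vectors $w_j$ of one level have disjoint supports. Indeed, two terms differ in some clock entry, unless they are a forward and a backward term. In that case they differ in which register carries the bumps.

**Definition 4.1** Matrices $W_1,\dots,W_K$ with $d$ rows are **adapted** to the addresses if there are orthonormal vectors $u_j\in\mathbb R^d$, one for each term, such that

$$\|W_\ell-W_\ell^0\|\le3Kp_\ell^{-8},\qquad\text{where }W_\ell^0=\sum_{j\text{ of level }\ell}u_jw_j^\top .$$

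In this case $\|W_\ell^0\|\le1/4$, $\|W_\ell\|\le1/2$, and

$$F=\sum_\ell\big(e_\ell\tau_\ell-E_\ell|W_\ell^0\Phi_{r(\ell)}|^2\big).\tag{7}$$

### 4.2 A quartic function

Fix a coordinate $y_r$ of level $\ell$ and write $R=R_\ell$. Let $U=(U_0,\dots,U_{R-1})^\top$ be the Chebyshev polynomials of the second kind. They satisfy $|U_j|\le j+1$ on $[-1,1]$ and are orthonormal for a probability measure on that interval. Their generating function is $\sum_jU_j(t)s^j=(1-2ts+s^2)^{-1}$.

Let $J$ be the $R\times R$ lower shift, $\mathbf e=(1,0,\dots,0)^\top$ and $M(t)=I-2tJ+J^2$. Then $M^{-1}=\sum_{j<R}U_jJ^j$, so on $[-1,1]$,

$$M^{-1}\mathbf e=U,\qquad|U|\le R^{3/2},\qquad\|M^{-1}\|\le R^2,\qquad\|(M^{-1})'\|\le2R^4.$$

Write $\tilde B_r=Q_rU$. By orthonormality, $\|Q_r\|\le\|Q_r\|_F\le1/2$.

We introduce vector variables $t_r$ and $v_r$, with $v_0=1$. Matrices will act on the last tensor factor. Define the **residual** $\rho_r=(\rho_r^{(1)},\rho_r^{(2)})$ by

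$$\rho_r^{(1)}=R^2M(y_r)t_r-v_{r-1}\otimes\mathbf e,\qquad\rho_r^{(2)}=v_r-R^2Q_rt_r .$$

Equivalently,

$$\begin{aligned}t_r&=R^{-2}\big(v_{r-1}\otimes U(y_r)+M(y_r)^{-1}\rho_r^{(1)}\big),\\ v_r&=v_{r-1}\otimes\tilde B_r(y_r)+Q_rM(y_r)^{-1}\rho_r^{(1)}+\rho_r^{(2)}.\end{aligned}\tag{8}$$

With further variables $h_\ell\in\mathbb R^d$, set

$$G=\sum_{\ell=1}^K\Big[e_\ell\tau_\ell+E_\ell\big(|h_\ell|^2-2\langle h_\ell,W_\ell v_{r(\ell)}\rangle\big)+E_\ell R_\ell^7\sum_{r\text{ of level }\ell}|\rho_r|^2\Big].\tag{9}$$

The variables $y_r,t_r,v_r,h_\ell$ are the **blocks** $\xi_b$ of a vector $\xi$. Let $\mathcal B$ be the product of their unit balls. Each block of level $\ell$ receives the **scale** $D_\ell=\sqrt{E_\ell}\,R_\ell^6$, which we also denote by $D_b$. Since $E_\ell\asymp p_\ell^{\kappa+1}$ and $\kappa\ge220$,

$$D_\ell R_\ell^2\lesssim E_\ell p_\ell^{-6}.\tag{10}$$

**Lemma 4.2** *Let $W_1,\dots,W_K$ be adapted. Suppose $\xi\in\mathcal B$ satisfies, for every block $b$,*

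$$\langle\nabla_bG(\xi),\xi_b'-\xi_b\rangle\ge-O(D_b)\,|\xi_b'-\xi_b|\quad\text{whenever }|\xi_b'|\le1.\tag{11}$$

*Then its component $y$ satisfies (5).*

*Proof* Applying (11) to the block $h_\ell$ with $\xi'_b=W_\ell v_{r(\ell)}$ gives

$$|h_\ell-W_\ell v_{r(\ell)}|\lesssim D_\ell/E_\ell\lesssim p_\ell^{-8}.\tag{12}$$

Note also that $|\nabla_bG|\lesssim D_b$ for any block in the interior of its ball.

*The residuals are small.* Let $\varrho_\ell^2$ be the sum of $|\rho_r|^2$ over level $\ell$. We show, by induction from $\ell=1$ upward, that $\varrho_\ell\lesssim R_\ell^{-5}$ and that the blocks $t_r,v_r$ of level $\ell$ are interior.

Form $\xi'$ from $\xi$ by recomputing the $t_r$ and $v_r$ from (8), with the residuals of level $\ell$ replaced by $0$. Keep $y$, the $h_m$ and all other residuals unchanged. The blocks above level $\ell$ do not move. Because $|\tilde B_r|\le1/2$, every other block moves by $O(R_\ell^2\varrho_\ell)$.

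The recomputed blocks of level $\ell$ have norm at most $1/2$, and the blocks $t_r,v_r$ of $\xi$ below level $\ell$ are interior. Hence

$$\langle\nabla G(\xi),\xi'-\xi\rangle\ge-O(D_\ell R_\ell^2\varrho_\ell).$$

For fixed $y$ the residuals are affine in the other blocks, so (9) also gives

$$\langle\nabla G(\xi),\xi'-\xi\rangle=-2E_\ell R_\ell^7\varrho_\ell^2+O(E_\ell R_\ell^2\varrho_\ell).$$

As $D_\ell\le E_\ell$, we obtain $\varrho_\ell\lesssim R_\ell^{-5}$. The blocks $t_r,v_r$ of level $\ell$ then have norm at most $1/2+O(R_\ell^{-3})<1$, completing the induction.

By (6) and (8), for $r$ of level $\ell$,

$$|v_r-\Phi_r|\lesssim p_\ell^{-8}.\tag{13}$$

*The derivatives agree.* Fix a coordinate $y_s$ of level $m$. Let $y_s$ vary, and let the $t_r,v_r$ follow (8). Keep all residuals, all $h_\ell$ and the other coordinates of $y$ fixed. A dot denotes the derivative along this curve.

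The blocks with $r<s$ do not move. At $r=s$,

$$\dot v_s=v_{s-1}\otimes\tilde B_s'+O(R_m^4\varrho_m),\qquad|\dot t_s|\lesssim R_m^2 .$$

For $r>s$ we have $\dot v_r=\dot v_{r-1}\otimes\tilde B_r$ and $|\dot t_r|\le|\dot v_{r-1}|$. Thus (6) and (13) give, for $r\ge s$ of level $\ell$,

$$|\dot\Phi_r|\lesssim p_m^2,\qquad|\dot v_r-\dot\Phi_r|\lesssim p_m^2p_\ell^{-8},\qquad|\dot t_r|\lesssim R_m^2.\tag{14}$$

The penalty in (9) is constant along the curve, so

$$\dot G=e_m\dot\tau_m-2\sum_{\ell\le m}E_\ell\langle h_\ell,W_\ell\dot v_{r(\ell)}\rangle .$$

Compare this with the derivative of (7). Adaptedness and (12)–(14) yield

$$\Big|\dot G-\frac{\partial F}{\partial y_s}\Big|\lesssim\sum_{\ell\le m}E_\ell p_\ell^{-8}p_m^2\lesssim E_mp_m^{-6}.$$

The moving blocks $t_r,v_r$ are interior and have level at most $m$. Hence the chain rule gives $|\dot G-\partial G/\partial y_s|\lesssim D_mR_m^2$. By (10),

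$$\Big|\frac{\partial G}{\partial y_s}-\frac{\partial F}{\partial y_s}\Big|+D_m\lesssim E_mp_m^{-6}\lesssim e_mp_m^{-5}.$$

For large $P$, condition (11) for the block $y_s$ now implies (5). □

### 4.3 Removing the products

Call a quadratic $q$ **normalized** if $|q(0)|$, $|\nabla q(0)|$ and $\|\nabla^2q\|$ are all at most $1$. We can write $\rho_r^{(1)}=a+y_ra'$, where $a,a'$ are affine in $(t_r,v_{r-1})$ with coefficients of operator norm $O(R_\ell^2)$. Then

$$|\rho_r^{(1)}|^2=|a|^2+2y_r\langle a,a'\rangle+y_r^2|a'|^2 .$$

So, however long the vectors are, each coordinate $y_r$ produces only two products of quadratics. Since $D_\ell^2=E_\ell R_\ell^{12}$, whenever all $\|W_\ell\|\le1/2$ we have

$$G=\sum_{j\in I}D_j^2q_j+\sum_{j\in I'}D_j^2q_jq_j'.\tag{15}$$

Here the quadratics are normalized, $|I|=O(1)$ and $|I'|=2K(2k+1)$. The number $D_j$ is the scale of the level from which summand $j$ comes. It is at most the scale of every block on which that summand depends. The matrices $W_\ell$ occur only in the first sum.

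**Lemma 4.3** *Let $N_0=2K(11(2k+1)+1)+1$. There are quadratics $\tilde f_1,\dots,\tilde f_{N_0}$ in a variable $X$, consisting of the scaled blocks $D_b\xi_b$ and $O(1)$ further coordinates, of the form*

$$\tilde f_i=\hat f_i-2\sum_\ell E_\ell\langle h_\ell,W_\ell v_{r(\ell)}\rangle.\tag{16}$$

*There is also a point $X^0$. Neither $X^0$ nor the $\hat f_i$ depend on the addresses or on the $W_\ell$. If all $\|W_\ell\|\le1/2$, then $\tilde f=\max_i\tilde f_i$ has the following properties.*

1. *$\|\nabla^2\tilde f_i\|\lesssim1$, $\ |\nabla\tilde f_i(X^0)|\lesssim D_K$ and $\tilde f(X^0)-\inf\tilde f\lesssim E_K$.*
2. *If $\operatorname{dist}(0,\partial_1^G\tilde f(X))\le1$, then (11) holds at some $\bar\xi\in\mathcal B$ with $|\bar\xi_b-\xi_b|\le1/D_b$ for every $b$.*

*Proof* Choose a constant $\Theta\ge1$ such that each normalized quadratic in (15) has absolute value at most $\Theta/2$ when all $|\xi_b|\le2$. For $j\in I'$, add scalar blocks $\alpha_j,\alpha_j'$ of scale $D_j$. With a large constant $\Lambda$, define

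$$\Psi_0=\sum_{j\in I}D_j^2q_j+\Theta^2\sum_{j\in I'}D_j^2\alpha_j\alpha_j',$$

$$\Psi=\Psi_0+3\Theta\sum_{j\in I'}D_j^2\big(|\Theta\alpha_j-q_j|+|\Theta\alpha_j'-q_j'|\big)+\Lambda\sum_bD_b^2\max\{0,|\xi_b|^2-1\}.$$

The last sum includes the new blocks, and we call its summands the *ball penalties*. Thus

$$\Psi=\Psi_0+\sum_{l=1}^{m_0}\max\{\phi_{l,1},\phi_{l,2}\}$$

with quadratics $\phi_{l,i}$. There are $K(3(2k+1)+1)$ original blocks, so $m_0=K(3(2k+1)+1)+4|I'|=(N_0-1)/2$.

Add unscaled coordinates $s_1,\dots,s_{m_0}$ and set

$$\tilde f=\Psi_0+D_K\sum_ls_l+m_0\max\Big\{0,\ \max_{l,i}(\phi_{l,i}-D_Ks_l)\Big\}.$$

This is a maximum of $N_0$ quadratics of the form (16). We have $\tilde f\ge\Psi$, with equality when $D_Ks_l=\max_i\phi_{l,i}$ for all $l$.

*Part 1.* Every $\phi_{l,i}$, and every summand of $\Psi_0$, is a squared scale times a quadratic with bounded coefficients in blocks of at least that scale. So the Hessians with respect to $X$ are bounded.

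When all blocks lie in their unit balls,

$$|\Theta^2\alpha_j\alpha_j'-q_jq_j'|\le\Theta\big(|\Theta\alpha_j-q_j|+|\Theta\alpha_j'-q_j'|\big),$$

so $\Psi\ge G\ge-\sum_\ell E_\ell$ there.

At any other point, project every block onto its ball. Consider a summand of $\Psi$ of scale $D_j$, other than a ball penalty. If the largest norm among its blocks is $\lambda>1$, then it changes by

$$O\big(D_j^2(\lambda+1)(\lambda-1)\big)\lesssim\sum_bD_b^2\max\{0,|\xi_b|^2-1\}.$$

For large $\Lambda$, the projection therefore does not increase $\Psi$. Hence $\inf\tilde f\ge-\sum_\ell E_\ell$.

Define $X^0$ by taking $y=0$, all $h_\ell=0$, all residuals zero, $\Theta\alpha_j=q_j$, $\Theta\alpha_j'=q_j'$ and $D_Ks_l=\max_i\phi_{l,i}$. All blocks then lie in their balls, so $|\nabla\tilde f_i(X^0)|\lesssim D_K$. Also, $\tilde f(X^0)=\sum_\ell e_\ell\tau_\ell\lesssim E_K$.

*Part 2.* By hypothesis, some convex combination of active gradients, taken at points within distance $1$ of $X$, has norm at most $1$. Let $\mu_{l,i}$ be $m_0$ times the total weight of the piece containing $\phi_{l,i}$. The $s_l$-component gives

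$$|\mu_{l,1}+\mu_{l,2}-1|\le1/D_K.$$

Since the Hessians are bounded, at $X$ itself we have

$$\Big|\nabla_b\Psi_0+\sum_{l,i}\mu_{l,i}\nabla_b\phi_{l,i}\Big|\lesssim D_b,\tag{17}$$

where $\nabla_b$ is taken with respect to $\xi_b$. Moreover, $\mu_{l,i}>0$ only if $\phi_{l,i}$ attains $\max\{\phi_{l,1},\phi_{l,2}\}$ at a point where each block is within $1/D_b$ of $\xi_b$.

Suppose some block has $|\xi_b|>1+1/D_b$, and take such a block of largest norm. All blocks then have norm at most $2|\xi_b|$. In (17), the ball penalty of $b$ contributes a vector of norm at least $\Lambda D_b^2|\xi_b|$. The rest contributes at most $CD_b^2|\xi_b|$, with $C$ independent of $\Lambda$. For $\Lambda\ge C+1$ and large $P$, this is impossible. Hence $|\xi_b|\le1+1/D_b$ for all $b$.

All gradients in (17) are now $O(D_b^2)$. We may therefore rescale the weights so that $\mu_{l,1}+\mu_{l,2}=1$, and (17) still holds. For the block $\alpha_j$, it reads

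$$\Theta^2\alpha_j'+3\Theta^2\sigma_j+2\Lambda\mu\alpha_j=O(1/D_j).\tag{18}$$

Here $\sigma_j\in[-1,1]$ is the weighted sign attached to $|\Theta\alpha_j-q_j|$, and $\mu\in[0,1]$ is the weight of the ball penalty.

Suppose $|\Theta\alpha_j-q_j|$ exceeds a sufficiently large multiple of $1/D_j$. Then $\sigma_j=\operatorname{sign}(\Theta\alpha_j-q_j)$. If $\mu>0$, then $|\alpha_j|\ge1-1/D_j>|q_j|/\Theta$, so $\alpha_j$ also has sign $\sigma_j$. As $|\alpha_j'|\le2$, the left side of (18) has absolute value at least $\Theta^2$, a contradiction.

Thus $\Theta\alpha_j=q_j+O(1/D_j)$, which forces $\mu=0$. The same holds for $\alpha_j'$. By (18),

$$3\Theta\sigma_j=-q_j'+O(1/D_j),\qquad3\Theta\sigma_j'=-q_j+O(1/D_j).$$

Substituting into (17) for an original block $b$, we find

$$|\nabla_bG(\xi)+\lambda_b\xi_b|\lesssim D_b,$$

where $0\le\lambda_b\lesssim D_b^2$, and $\lambda_b=0$ unless $|\xi_b|\ge1-1/D_b$.

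Set $\bar\xi_b=\xi_b/|\xi_b|$ if $|\xi_b|\ge1-1/D_b$, and $\bar\xi_b=\xi_b$ otherwise. This moves the blocks of summand $j$ by at most $1/D_j$, so it changes the gradient of that summand by $O(D_j)$. Therefore $|\nabla_bG(\bar\xi)+\lambda_b\bar\xi_b|\lesssim D_b$. Since $\lambda_b\langle\bar\xi_b,\xi_b'-\bar\xi_b\rangle\le0$ whenever $|\xi_b'|\le1$, condition (11) follows. □

## 5 The resisting oracle

We now choose the addresses and the matrices while an algorithm runs. Throughout this section we assume $E_K\lesssim T$ and $n\ge T^{2k+3}$. Set $d=\lfloor n/(2K)\rfloor$ and $d_0=\lfloor d/4\rfloor$.

By (2), there are $O(T)$ nodes, $O(T)$ terms and $O(T^{2k+1})$ columns. Apart from the $h_\ell$, the variable $X$ has $O(T^{2k+2})$ coordinates. After adding unused coordinates, we may take $X\in\mathbb R^n$.

Place $W_1,\dots,W_K$ side by side to form one matrix $W$. Give the space of such matrices the Frobenius inner product. By (16), an evaluation reveals only one linear functional of $W$. A matrix is **invisible** to the evaluation if this functional vanishes on it.

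For a node $\nu=(i_K,\dots,i_\ell)$, let $\mathcal C(\nu)$ be the set of columns of level at most $\ell$ that select the following at each level $m\ge\ell$:

- for the clock, one of the entries $\sqrt{\chi_{i_m}/p_m}$, $\omega(\tau_m-i_m)$, $\psi(\tau_m-i_m)$, $\psi(\tau_m-i_m+1)$;
- for the register $z_m^{i_m}$, the bumps centred at the address of $(i_K,\dots,i_m)$;
- for the other register, monomials.

For the root, $\mathcal C$ consists of all columns. We write $\mathcal C(\nu,a)$ for the set obtained when $a_\nu=a$. Three facts will be used.

(F1) The columns of a child are among those of its parent.

(F2) The sets $\mathcal C(\nu,a)$ are pairwise disjoint as $\nu$ ranges over one level and $a$ over the possible addresses. Indeed, distinct indices of equal parity select different clock entries, and indices of opposite parity put the bumps in different registers. Distinct addresses select different bumps.

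(F3) List the nodes in depth-first order as $\nu_0=\text{root},\nu_1,\dots,\nu_{j^*}=\nu^*$. If $\nu_j$ owns a term, then the vector $w$ of that term is supported in $\mathcal C(\nu_j)$ and depends only on the addresses of $\nu_1,\dots,\nu_{j+1}$. This is read off from Table 2.

### 5.1 Algorithm—RO

Each node $\nu$ will receive a subspace $V_\nu$ of matrices supported in $\mathcal C(\nu)$, and a linear map $\mathcal L_\nu$ on $V_\nu$. This map slightly corrects a matrix so that it becomes invisible to all evaluations made before $\nu$ was created. The algorithm also uses subspaces $Y_\nu\subseteq\mathbb R^d$, defined just after it, which keep the corrections from accumulating.

**Conceptual Algorithm: [Resisting Oracle]**

0. INITIALIZE: Set $W=0$ and $j=0$. Let $V_{\rm root}$ be the whole matrix space and $\mathcal L_{\rm root}$ the identity.

1. ANSWER: Answer the next $d_0$ evaluations using (16) with the current $W$, or fewer if the algorithm stops.

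2. CREATE A NODE: Let $\nu=\nu_{j+1}$ have level $\ell$ and parent $\pi$. Let $\mathcal X_a$ be the space of matrices supported in $\mathcal C(\nu,a)$ with range in $Y_\nu$. Let $\mathcal X=\bigoplus_a\mathcal X_a$ and
$$V=\{Z\in\mathcal X\cap V_\pi:\mathcal L_\pi Z\text{ is invisible to all evaluations so far}\}.$$
Let $\Pi_\nu$ be the orthogonal projection of $\mathcal X$ onto the orthogonal complement of $V$ in $\mathcal X$.

   Choose $a_\nu=a$ to minimize the trace of the compression of $\Pi_\nu$ to $\mathcal X_a$. If $\nu=\nu^*$, first exclude the address, if any, whose open cell contains the register $z_K^{p_K}$ of the algorithm's output.

   Let $V_\nu\subseteq\mathcal X_{a_\nu}$ be spanned by the eigenvectors of this compression with eigenvalue at most $p_\ell^{-2\kappa-18}$. Set $\mathcal L_\nu Z=\mathcal L_\pi(Z-\Pi_\nu Z)$.

3. INSERT TERMS: For each term owned by $\nu_j$, with vector $w$, choose a unit vector $u$ orthogonal to all those chosen earlier. Require that $uw^\top\in V_{\nu_j}$ and that $\mathcal L_{\nu_j}(uw^\top)$ be invisible to all evaluations so far. Add $\mathcal L_{\nu_j}(uw^\top)$ to $W$.

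4. UPDATE AND LOOP: Increase $j$ by $1$. If $j<j^*$, return to Step 1. Otherwise, carry out Step 3 once more and STOP.

To define $Y_\nu$, put recursively

$$Z_\nu=\sum_{\text{terms owned by }\nu}uw^\top+\sum_{\text{children }\nu'\text{ of }\nu}(Z_{\nu'}-\Xi_{\nu'}),\qquad\Xi_{\nu'}=\Pi_{\nu'}Z_{\nu'}.$$

Colour the nodes of each level alternately with two colours, in order of creation. For $\nu$ of level $\ell$, let

$$\Sigma_\nu=\sum_{\nu'}\Xi_{\nu'}\Xi_{\nu'}^\top,$$

where $\nu'$ runs over the earlier nodes of the same level and colour. Let $Y_\nu$ be spanned by the eigenvectors of $\Sigma_\nu$ with eigenvalue at most $p_\ell^{-16}$.

This subspace is known when $\nu$ is created. Indeed, a node of the other colour lies between the subtree of any such $\nu'$ and $\nu$. So all terms owned in that subtree have already been inserted.

### 5.2 Analysis

**Lemma 5.1** *The RO algorithm is well defined. Its final matrix $W$ reproduces every answer given, and is adapted to the chosen addresses.*

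*Proof* By construction, $\mathcal L_\nu Z$ is invisible to all evaluations preceding the creation of $\nu$, for every $Z\in V_\nu$. So the invisibility requirements in Steps 2 and 3 impose at most one linear condition for each evaluation made since the creation of $\pi$ and of $\nu_j$, respectively.

*Size of one correction.* Let $\nu$ have level $\ell\le K$, and suppose all terms in its subtree have been inserted. Then $Z_\nu\in V_\nu$. Each $I-\Pi_{\nu'}$ is a contraction, so $\|Z_\nu\|_F$ is at most the number of terms in the subtree. By (2), this number is $O(p_\ell^\kappa)$. The choice of $V_\nu$ gives

$$\|\Xi_\nu\|_F\le p_\ell^{-\kappa-9}\|Z_\nu\|_F\le p_\ell^{-8}.\tag{19}$$

Taking the trace of $\Sigma_\nu$, we see that each $Y_\nu$ has codimension at most $j^*\lesssim T$.

*Existence of the vectors $u$.* We show by induction that $V_\nu$ has codimension at most $d/4$ among the matrices supported in $\mathcal C(\nu)$. This is clear for the root.

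In Step 2, the number of rounds since the creation of $\pi$ is at most the size of its subtree, which is $O(p_\ell^{\kappa+1})$. By (F1) and the induction hypothesis, $V$ has codimension $O(dp_\ell^{\kappa+1})$ in $\mathcal X$. This codimension is the trace of $\Pi_\nu$.

By (F2), the spaces $\mathcal X_a$ are mutually orthogonal. At least $p_\ell^k-1$ addresses are available, so the chosen compression has trace $O(dp_\ell^{\kappa+1-k})$. The number of its eigenvalues above $p_\ell^{-2\kappa-18}$ is therefore

$$O(dp_\ell^{3\kappa+19-k})=O(d/p_\ell).$$

Restricting the range to $Y_\nu$ costs $O(T\cdot T^{2k+1})=O(d/T)$ further dimensions. For large $P$ the total is at most $d/4$, as claimed.

Step 3 thus imposes at most $d/4+d_0+O(T)<d$ homogeneous linear conditions on $u$, and $w$ is known by (F3). So $u$ exists. Every addition to $W$ is invisible to all earlier evaluations, so the final $W$ reproduces all answers.

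*Adaptedness.* By linearity, the final matrix is

$$W=Z_{\rm root}=W^0-\sum_{\nu\ne\text{root}}\Xi_\nu,$$

where $W^0$ is formed from the matrices $W_\ell^0$ of Definition 4.1.

Fix a level $\ell$ and a colour. The subspace $Y_\nu$ is invariant under $\Sigma_\nu$ and contains the range of $\Xi_\nu$. On $Y_\nu$, the matrix $\Sigma_\nu+\Xi_\nu\Xi_\nu^\top$ has norm at most $2p_\ell^{-16}$ by (19). On $Y_\nu^\perp$ it equals $\Sigma_\nu$. By induction,

$$\Big\|\sum\Xi_\nu\Xi_\nu^\top\Big\|\le2p_\ell^{-16},$$

where the sum runs over this level and colour.

By (F2), these matrices $\Xi_\nu$ occupy disjoint sets of columns. Hence $\|\sum\Xi_\nu\|^2=\|\sum\Xi_\nu\Xi_\nu^\top\|$. Adding the two colours, the corrections of level $\ell$ have total norm at most $3p_\ell^{-8}$. They affect only columns of level at most $\ell$. Therefore

$$\|W_m-W_m^0\|\le\sum_{\ell\ge m}3p_\ell^{-8}\le3Kp_m^{-8}.\qquad\square$$

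Combining the lemmas gives the lower bound in scaled form.

**Proposition 5.2** *Suppose a deterministic algorithm makes at most $j^*d_0$ evaluations. Then there is an adapted $W$ for which its output $X$ satisfies $\operatorname{dist}(0,\partial_1^G\tilde f(X))>1$. Moreover, $j^*d_0\gtrsim nP^{\kappa(\theta^K-1)}$.*

*Proof* Run the algorithm against the resisting oracle. Its output $X$ is determined before $\nu^*$ is created. By Lemma 5.1, the run coincides with the run on the final function $\tilde f$, and $W$ is adapted.

Suppose $\operatorname{dist}(0,\partial_1^G\tilde f(X))\le1$. By Lemmas 4.3, 4.2 and 3.1, the register $z_K^{p_K}$ of $X$ satisfies

$$|z_K^{p_K}-a_{\nu^*}|_\infty<0.6/p_K+1/D_K<1/p_K.$$

It then lies in the open cell of $a_{\nu^*}$, which Step 2 rules out. Finally, $j^*\ge\prod_\ell(p_\ell-1)$, and (2) gives the last assertion. □

*Proof of Theorem 2.4* Take $\kappa=220$. Then $k=680$, $2k+3\le1400$ and $N_0=29944K+1\le N$. Repeat one piece to obtain exactly $N$ pieces.

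By Lemma 4.3 and (2), there are constants $L_0,C_2\ge1$ with

$$\|\nabla^2\tilde f_i\|\le L_0,\qquad\tilde f(X^0)-\inf\tilde f\le C_2P^{\kappa\theta^K}$$

for every adapted $W$. Define $P$ by $L_0C_2P^{\kappa\theta^K}=T$. Then $E_K\asymp T$, and $P$ is large when $T$ is. Set

$$f_i(x)=\frac{L_0\varepsilon^2}{L}\,\tilde f_i\Big(X^0+\frac{L}{L_0\varepsilon}(x-x^0)\Big).\tag{20}$$

Then $\|\nabla^2f_i\|\le L$, $f(x^0)-\inf f\le\Gamma$ and $\nabla f_i=\varepsilon\nabla\tilde f_i$. A ball of radius $\varepsilon/L$ in $x$ corresponds to a ball of radius $1/L_0\le1$ in $X$. So an $\varepsilon$-stationary point of $f$ gives a point with $\operatorname{dist}(0,\partial_1^G\tilde f(X))\le1$.

The change of variables does not depend on $W$. Proposition 5.2 therefore applies, and $P^{\kappa(\theta^K-1)}\asymp T^{1-\theta^{-K}}=T^{1-\gamma}$. □

We finish with two consequences. The first concerns methods that are given gradients.

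**Corollary 5.3** *Under the assumptions of Theorem 2.4, suppose each call returns all values $f_i(x)$ and all gradients $\nabla f_i(x)$. A deterministic algorithm that finds an $\varepsilon$-stationary point of every such maximum of quadratics needs more than $c_KT^{1-\gamma}/3$ calls in the worst case.*

*Proof* Central differences are exact for quadratics, so one call can be simulated by $2n+1\le3n$ evaluations. □

For $K=459$ we have $\gamma<1/8$. Thus, for $N\ge1.4\times10^7$, the exponent of $1/\varepsilon$ exceeds $7/4$.

Theorem 2.4 places no bound on the initial gradients. One can be imposed at the price of a larger, but still constant, number of pieces.

**Corollary 5.4** *For every $\gamma\in(0,1)$ there are $N,C,c,T_0$, depending only on $\gamma$, with the following property. If $T\ge T_0$ and $n\ge T^C$, then the conclusion of Theorem 2.4 holds for every deterministic algorithm making at most $c\,nT^{1-\gamma}$ evaluations, with quadratics that also satisfy $|\nabla f_i(x^0)|\le\sqrt{L\Gamma}$.*

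*Proof* We have $E_K\le D_K^2\asymp p_K^{\kappa+157}$. By Lemma 4.3, there is a constant $C_3$ such that $L_0(\tilde f(X^0)-\inf\tilde f)$ and all $|\nabla\tilde f_i(X^0)|^2$ are at most $C_3P^{(\kappa+157)\theta^{K-1}}$. Choose $P$ so that this quantity equals $T$, and use (20). Then $|\nabla f_i(x^0)|\le\varepsilon\sqrt T=\sqrt{L\Gamma}$.

With $N=N_0$ and $C=2k+3$, Proposition 5.2 gives a lower bound of order

$$n\,T^{(1-\theta^{-K})(\kappa+1)/(\kappa+157)}.$$

Choose $\kappa$, and then $K$, so that the exponent is at least $1-\gamma$. □

## 6 Conclusion

We have determined, up to a factor $T^{2^{-\Omega(N)}}$ and constants depending on $N$, the deterministic evaluation cost of the Goldstein test of radius $\varepsilon/L$ for finite minimax problems in high dimension. The cost is nearly $nT$ whether the pieces are quadratics or only have Lipschitz gradients. For a large constant number of pieces, the basic prox-linear method is thus nearly optimal, and the savings that higher-order smoothness brings to smooth problems are almost entirely lost.

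Several questions are not settled here. The resisting oracle depends on the algorithm, so it gives no bound for randomized methods. We have not shown that the exponent of $1/\varepsilon$ is strictly below $2$ for each fixed $N$. Finally, we have not optimized the constants, and the least $N$ for which the smooth rate fails may be far smaller than the value obtained above.
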